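\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Converse limit theorems for random sums in free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a triangular array with identically distributed rows, convergence of the non-random sums and of a normalized independent index implies convergence of the random sums. We study the two converses for free summands. Suppose the non-random sums have a compactly supported non-degenerate limit with free cumulants $\kappa_j$, and set $p=\kappa_1\kappa_3/\kappa_2^2-5/4$. We show that convergence of the random sums forces the index to converge if $p\le0$, or if their limit has a finite absolute moment of order $p$. Under an explicit condition of Cram\'er type this is sharp: for $p>0$, two mutually singular index laws give the same limit, whose tails are $O(T^{-p})$. Thus a converse that always holds for independent summands can fail for free ones, and the Bercovici--Pata theorem does not extend to all random sums. We prove the other converse, with no assumption on the summands, for a class of limiting index laws that contains the gamma laws. It follows that the Bercovici--Pata theorem does extend to geometric sums.
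\end{abstract}

\section{Introduction}\label{sec1}
For each $n$, let $Y_{n,1},Y_{n,2},\dots$ be independent random variables (rvs) with a common law $\lambda_n$, and let $N_n$ be a non-negative integer-valued rv independent of them. The limit theory of $S_{N_n}=Y_{n,1}+\dots+Y_{n,N_n}$ began with \cite{Rob}. Its central result is the transfer theorem of Gnedenko and Fahim \cite{GF}, which is Part (i) below. Gnedenko asked whether its hypotheses are necessary, and this question was taken up by Sz\'asz and Freyer \cite{SF}; see also \cite{Sz,GK}. We write $\Rightarrow$ for weak convergence. Throughout, $\{k_n\}$ are positive integers tending to $\infty$.

\begin{theorem}\label{thm:classical}
Suppose $\lambda_n^{*k_n}$ converges weakly to a law with characteristic function $e^{-\Psi}$.\vskip3pt

\noindent (i) If $N_n/k_n\Rightarrow\rho$, then $S_{N_n}$ converges weakly to the law with characteristic function $\int e^{-t\Psi}\rho(dt)$.\vskip3pt

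\noindent (ii) If $\Psi\not\equiv0$ and $S_{N_n}$ converges weakly, then so does $N_n/k_n$.
\end{theorem}

\begin{remark}
Apart from tightness, Part (ii) is the statement that the Laplace transform of $\rho$ is determined by its values on the range of $\Psi$. So it rests on the fact that the characteristic function of a convolution semigroup is exponential in time. This has no counterpart for free convolution.
\end{remark}

For non-random sums, the classical and free theories agree. Bercovici and Pata \cite{BP} proved that $\lambda_n^{*k_n}$ converges if and only if the free convolution power $\lambda_n^{\boxplus k_n}$ does. This was extended to non-identical summands in \cite{CG08}.

Random sums in a non-commutative probability space were recently studied by Bose and Vishwakarma \cite{BoV}. For a fixed sequence of free variables, and under conditions on all moments, they obtained free analogues of the theorems of \cite{Rob}, and characterized the \emph{joint} $*$-convergence of the standardized sum and index. Their work leads to the question of what the convergence of the random sum \emph{alone} implies about the index and the summands. We address it for triangular arrays and weak convergence.

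Let $a_{n,1},a_{n,2},\dots$ be free self-adjoint variables with law $\lambda_n$, affiliated with a tracial $W^*$-probability space $(\mathcal A,\varphi)$. As in \cite{BoV}, the random sum $\mathcal S_{N_n}=a_{n,1}+\dots+a_{n,N_n}$ is considered under the state $\mathbb E\varphi$. Its law is
\begin{equation}\label{nun}
\nu_n:=\sum_{j=0}^\infty\mathbb P\{N_n=j\}\,\lambda_n^{\boxplus j}.
\end{equation}
The Cauchy transform linearizes the mixture in (\ref{nun}) but not the convolution, and the Voiculescu transform does the opposite. It turns out that the free analogue of Theorem \ref{thm:classical}(ii) is false in general.

Section \ref{pre} collects the facts that we use. Section \ref{sec3} contains the free transfer theorem and a formula for the characteristic function of its limits.

The main results are stated in Section \ref{sec4}. Suppose $\lambda_n^{\boxplus k_n}\Rightarrow\mu$, where $\mu$ is compactly supported, with free cumulants $\kappa_j$ and $\kappa_2>0$. Define
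\begin{equation}\label{pmu}
p_\mu:=\frac{\kappa_1\kappa_3}{\kappa_2^2}-\frac54 .
\end{equation}
Theorem \ref{thm41} says that $\nu_n\Rightarrow\nu$ forces $N_n/k_n$ to converge if $p_\mu\le0$, or if $\nu$ has a finite absolute moment of order $p_\mu$. Theorem \ref{thm42} says that for an explicit class of laws $\mu$, a positive exponent $p_\mu$ cannot be lowered. In this class the unconditional converse holds exactly when $4\kappa_1\kappa_3\le5\kappa_2^2$. Theorem \ref{thm43} is the other converse. If $N_n/k_n$ has a limit whose Laplace transform satisfies a regularity condition, as every gamma law does, then $\nu_n$ converges only if $\lambda_n^{\boxplus k_n}$ does. Here the $\lambda_n$ are arbitrary. We know of no earlier result on either converse for free arrays.

These three theorems are proved in Sections \ref{sec5}, \ref{sec6} and \ref{sec7}. Examples are given in Section \ref{sec8}.

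\section{Preliminaries}\label{pre}
The upper and right open half-planes are denoted by $\C^+$ and $\HH$. We write $\hat g(\xi)=\int e^{-i\xi u}g(u)\,du$, and $\|\cdot\|_q$ is the norm of the Sobolev space $H^q(\R)$. Constants $C$ may change from line to line.\vskip5pt

\noindent\textbf{Free infinite divisibility.} For a probability measure $\mu$, let $F_\mu$ be the reciprocal of its Cauchy transform, and let $\phi_\mu(w)=F_\mu^{-1}(w)-w$ be its Voiculescu transform. By \cite{BV93}, $\mu$ is freely infinitely divisible (fid) if and only if
\begin{equation}\label{LK}
\phi_\mu(w)=\gamma+\int\frac{1+yw}{w-y}\,\tau(dy),\quad w\in\C^+,
\end{equation}
for a real $\gamma$ and a finite measure $\tau$. The law $\mu$ depends weakly continuously on $(\gamma,\tau)$. We have $\Im\phi_\mu\le0$, and $\phi_\mu(w)=o(w)$ as $w\to\infty$ non-tangentially. For $t\ge0$, $\mu_t$ denotes the law with transform $t\phi_\mu$.

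The Bercovici--Pata theorem \cite[Theorem 3.4]{BP} states that the convergence of $\lambda_n^{\boxplus k_n}$ and that of $\lambda_n^{*k_n}$ are each equivalent to the existence of $(\gamma,\tau)$ with
\begin{equation}\label{BPcond}
\frac{k_ny^2}{1+y^2}\,\lambda_n(dy)\Rightarrow\tau,\qquad \int\frac{k_ny}{1+y^2}\,\lambda_n(dy)\to\gamma .
\end{equation}
The two limits are the free and the classical infinitely divisible laws with the pair $(\gamma,\tau)$.\vskip5pt

\noindent\textbf{Compactly supported laws.} If $\mu$ is fid and compactly supported, then
\begin{equation}\label{sigma}
\phi_\mu(w)=\kappa_1+\int\frac{\sigma(dy)}{w-y},\qquad \kappa_{j+2}=\int y^j\,\sigma(dy),
\end{equation}
for a finite compactly supported measure $\sigma$ (see \cite[Lecture 13]{NS}). Put
\[
I(w):=\int\frac{\sigma(dy)}{|w-y|^2},\qquad \Omega_t:=\{w\in\C^+: tI(w)<1\},\qquad Z_t(w):=w+t\phi_\mu(w).
\]
Then $F_t:=F_{\mu_t}$ extends to a homeomorphism of $\C^+\cup\R$ onto $\overline{\Omega_t}$, with inverse $Z_t$ (see \cite{BB} and \cite[Sections 2 and 3]{Hu}). If $0\notin\overline{\Omega_t}$, then $\mu_t$ has the continuous density
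\begin{equation}\label{density}
d_t(x)=-\frac1\pi\,\Im\frac1{F_t(x)}.
\end{equation}

\section{Laws of free random sums}\label{sec3}
We shall compare the following conditions, in which all limits are probability measures.\vskip5pt

\noindent\textbf{Condition C1.} $\lambda_n^{\boxplus k_n}\Rightarrow\mu$ for some $\mu$ (which is then fid).\vskip3pt
\noindent\textbf{Condition C2.} $N_n/k_n\Rightarrow\rho$ for some $\rho$ on $[0,\infty)$.\vskip3pt
\noindent\textbf{Condition C3.} $\nu_n\Rightarrow\nu$ for some $\nu$.\vskip5pt

\noindent For a finite signed measure $\rho$ on $[0,\infty)$, write $\rho\circ\mu:=\int\mu_t\,\rho(dt)$. The first proposition follows the classical pattern.

\begin{proposition}\label{prop31}
(i) \textbf{C1} and \textbf{C2} imply \textbf{C3}, with $\nu=\rho\circ\mu$.\vskip3pt
\noindent (ii) If \textbf{C1} and \textbf{C3} hold and $\mu\ne\delta_0$, then $\{N_n/k_n\}$ is tight.\vskip3pt
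\noindent (iii) If \textbf{C2} and \textbf{C3} hold and $\rho\ne\delta_0$, then $\{\lambda_n^{\boxplus k_n}\}$ is tight.
\end{proposition}

\begin{proof}
By (\ref{BPcond}), Condition \textbf{C1} implies that $\lambda_n\Rightarrow\delta_0$ and
\begin{equation}\label{time}
\lambda_n^{\boxplus j_n}\Rightarrow\mu_t\quad\text{whenever}\quad j_n/k_n\to t\in[0,\infty).
\end{equation}
Part (i) follows by Skorokhod's representation and dominated convergence.

Under \textbf{C3}, there is a function $h\ge0$ with $h(x)\to\infty$ as $|x|\to\infty$ and $\sup_n\int h\,d\nu_n<\infty$. Hence, if $\mathbb P\{N_n\in B_n\}\ge\epsilon>0$, we can choose $j_n\in B_n$ so that $\{\lambda_n^{\boxplus j_n}\}$ is tight.

If (ii) failed, we would get $j_n/k_n\to\infty$ with $\lambda_n^{\boxplus j_n}$ convergent, along a subsequence. Then (\ref{time}), with $j_n$ and $k_n$ interchanged, would give $\mu=\delta_0$. For (iii), take $B_n=(\epsilon k_n,k_n/\epsilon)$ with $\epsilon$ small. Every subsequence has a further one along which $\lambda_n^{\boxplus j_n}$ and $k_n/j_n$ converge. Along it, $\lambda_n^{\boxplus k_n}$ converges by (\ref{time}).
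\end{proof}

The same proof works with $*$ in place of $\boxplus$. The next formula, a form of Lagrange inversion, replaces the classical expression $\int e^{-t\Psi}\rho(dt)$.

\begin{proposition}\label{prop32}
Let $\mu$ be fid, $\psi(z):=i\phi_\mu(iz)$ and $L(s):=\int e^{-st}\rho(dt)$. Then $\Re\psi\ge0$ on $\HH$, and for all $\xi,c>0$,
\begin{equation}\label{fourier}
\int e^{-i\xi x}\,(\rho\circ\mu)(dx)=\frac1{2\pi i\xi}\int_{\Re z=c}e^{\xi z}L(\xi\psi(z))\,\frac{dz}{z^2}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\Re\psi(z)=-\Im\phi_\mu(iz)\ge0$. So the integral converges absolutely, and by Fubini's theorem we may take $\rho=\delta_t$. Suppose first that $\mu$ is compactly supported. On a large contour, substitute $x=Z_t(w)$, integrate by parts, and put $w=iz$. This gives
\[
\int e^{-i\xi x}\mu_t(dx)=\frac1{2\pi i}\oint\frac{e^{-i\xi x}}{F_t(x)}\,dx
=\frac1{2\pi\xi}\oint e^{-i\xi Z_t(w)}\frac{dw}{w^2}
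=\frac1{2\pi i\xi}\oint e^{\xi z-t\xi\psi(z)}\frac{dz}{z^2}.
\]
As $\psi$ is holomorphic in $\HH$ and bounded near $\infty$, the contour can be opened to $\Re z=c$. For general $\mu$, restrict $\tau$ in (\ref{LK}) to $[-n,n]$, and let $n\to\infty$ using dominated convergence.
\end{proof}

\section{Converses of the transfer theorem}\label{sec4}
We begin with the convergence of the index. Recall $p_\mu$ from (\ref{pmu}).

\begin{theorem}\label{thm41}
Let $\mu$ be fid and compactly supported, with $\kappa_2>0$. Let $\nu$ be a probability measure, and suppose that
\begin{equation}\label{momcond}
p_\mu\le0\qquad\text{or}\qquad\int|x|^{p_\mu}\,\nu(dx)<\infty .
\end{equation}
Then at most one probability measure $\rho$ satisfies $\rho\circ\mu=\nu$. Consequently, \textbf{C1} and \textbf{C3} with these limits imply \textbf{C2}.
\end{theorem}

Let $\Delta$ be the smallest closed interval containing $0$ and the support of $\sigma$ in (\ref{sigma}).\vskip5pt

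\noindent\textbf{Condition C4.} $\phi_\mu$ has a zero $w_*\in\R\setminus\Delta$, and $I(x)>I(w_*)$ for all $x\in\Delta$.\vskip5pt

\noindent The zero $w_*$ plays the role of Cram\'er's root for a random walk with drift. Condition \textbf{C4} holds, for instance, if $\kappa_1\ne0$ and $\sigma$ has a density bounded away from zero on $\Delta$. Indeed, $\phi_\mu$ then tends to $-\infty$ and $+\infty$ at the left and right ends of $\Delta$, and $I=\infty$ on $\Delta$.

\begin{theorem}\label{thm42}
Let $\mu$ be fid and compactly supported, with $\kappa_2>0$. Suppose \textbf{C4} holds and $p_\mu>0$. Then there are mutually singular probability measures $\rho_1,\rho_2$ on $(0,\infty)$ such that
\[
\rho_1\circ\mu=\rho_2\circ\mu=:\nu\qquad\text{and}\qquad\nu\{|x|>T\}=O(T^{-p_\mu}).
\]
Consequently, there are uniformly bounded summands and indices $N_n$, each with finitely many values, for which \textbf{C1} and \textbf{C3} hold with these limits but \textbf{C2} fails.
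\end{theorem}

The limit $\nu$ here has finite absolute moments of every positive order below $p_\mu$. The two theorems immediately give the following.

\begin{corollary}\label{cor41}
Let $\mu$ be fid and compactly supported, with $\kappa_2>0$, and let \textbf{C4} hold. Then \textbf{C1} with limit $\mu$ and \textbf{C3} always imply \textbf{C2} if and only if $4\kappa_1\kappa_3\le5\kappa_2^2$.
\end{corollary}

We turn to the convergence of the non-random sums. Let $L$ be the Laplace transform of $\rho$.\vskip5pt

\noindent\textbf{Condition C5.} $\rho$ has a finite mean, $L'$ has no zero in $\HH$, and $s^jL^{(j+1)}(s)/L'(s)$ is bounded on $\HH$ for each $j\ge1$.\vskip5pt

\noindent Every gamma law satisfies \textbf{C5}, since then $L(s)=(1+cs)^{-r}$ with $c,r>0$.

\begin{theorem}\label{thm43}
Let $\rho$ satisfy \textbf{C5}. Then $\mu\mapsto\rho\circ\mu$ is injective on the set of all fid laws. Consequently, if \textbf{C2} holds with this limit, then \textbf{C1} and \textbf{C3} are equivalent.
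\end{theorem}

We can now compare $\mathcal S_{N_n}$ with the classical sum $S_{N_n}$ built from the same $\lambda_n$ and $N_n$.

\begin{corollary}\label{cor42}
(i) Suppose \textbf{C1} holds with $\mu$ compactly supported, $\kappa_2>0$ and $p_\mu\le0$, or \textbf{C2} holds with a gamma law $\rho$. Then $\mathcal S_{N_n}$ converges in law if and only if $S_{N_n}$ does.\vskip3pt
\noindent (ii) There are uniformly bounded summands satisfying \textbf{C1}, and indices $N_n$, for which $\mathcal S_{N_n}$ converges in law and $S_{N_n}$ does not.
\end{corollary}

\begin{proof}
(i) In the first case, both statements are equivalent to \textbf{C2}, by (\ref{BPcond}), Theorem \ref{thm:classical}, Proposition \ref{prop31}(i) and Theorem \ref{thm41}.

In the second case, both are equivalent to \textbf{C1}. By Theorems \ref{thm:classical}(i) and \ref{thm43}, we only need to derive \textbf{C1} from the convergence of $S_{N_n}$. The classical form of Proposition \ref{prop31}(iii) shows that $\{\lambda_n^{*k_n}\}$ is tight. The function $(1+c\Psi)^{-r}$ is the same for all its limit points, and taking the continuous logarithm determines $\Psi$. Now use (\ref{BPcond}).

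(ii) Apply Theorem \ref{thm:classical}(ii) to the array of Theorem \ref{thm42}. A law $\mu$ satisfying its hypotheses is given in Example \ref{ex2}.
\end{proof}

\begin{remark}
Condition \textbf{C4} cannot simply be deleted from Theorem \ref{thm42}; see Example \ref{ex3}. We do not give a criterion for \textbf{C2} when $p_\mu>0$ and both \textbf{C4} and (\ref{momcond}) fail, or when $\mu$ has unbounded support. Condition \textbf{C5} is only claimed to be sufficient.
\end{remark}

\section{Proof of Theorem \ref{thm41}}\label{sec5}
An explicit case shows where $5/4$ comes from. Let $\mu$ be the semi-circle law with mean and variance $1$. Then $\mu_t$ is the law of $|\sqrt t\,e+\vartheta|^2-1$, where $e$ is a unit vector in $\R^4$ and $\vartheta$ is uniform on the unit sphere. Thus $\rho\mapsto\rho\circ\mu$ is a spherical mean operator on radial measures. If $\xi>0$ is a zero of the Bessel function $J_1$, this operator annihilates the radial function $J_1(\xi r)/r$, as is familiar from the Pompeiu problem (see \cite{Za}). Hence
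\[
\int_0^\infty d_t(x)\sqrt t\,J_1(\xi\sqrt t)\,dt=0 .
\]
The total variation of this null solution on $[0,T]$ is of order $T^{5/4}$, so it is not a difference of probability measures. We shall see that a third cumulant changes the size of null solutions by the factor $t^{-\kappa_1\kappa_3/\kappa_2^2}$.

Replacing $\mu$ by the dilation of $\mu_b$ by $c\neq0$ multiplies $\kappa_j$ by $bc^j$. It does not affect $p_\mu$, Condition \textbf{C4}, or the statements to be proved. So in this section and the next, we assume that $\kappa_2=1$ and $\kappa_1\in\{0,1\}$.

The first lemma is a form of superconvergence \cite{BV95} that is analytic up to the edges. For related expansions, see \cite{CG13}.

\begin{lemma}\label{lem51}
Put $\epsilon=t^{-1/2}$ and $y=\epsilon(x-\kappa_1t)$. For large $t$, $\mu_t$ is supported on $y_-\le y\le y_+$, where it has the density
\[
d_t(x)=\frac{\epsilon}{2\pi}\sqrt{(y_+-y)(y-y_-)}\;A(y,\epsilon).
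\]
Here $y_\pm(\epsilon)$ and $A(y,\epsilon)$ are holomorphic for $|y|<3$ and small complex $\epsilon$, and uniformly in $y$,
\[
y_\pm=\pm2+\kappa_3\epsilon+O(\epsilon^2),\qquad A=1-\kappa_3\epsilon y+O(\epsilon^2).
\]
\end{lemma}

\begin{proof}
Since $\sigma$ is a compactly supported probability measure, $|w|\ge\sqrt t-C$ on $\overline{\Omega_t}$. So (\ref{density}) applies. For real $x$, put $\omega=\sqrt t/F_t(x)$. Then $|\omega|\le1+O(\epsilon)$, $d_t(x)=\epsilon|\Im\omega|/\pi$, and the equation $Z_t(F_t(x))=x$ becomes
\begin{equation}\label{omega}
1-y\omega+\omega^2\int\frac{\sigma(dv)}{1-\epsilon\omega v}=0 .
\end{equation}
If $\omega$ is not real, then $tI(F_t(x))=1$. Hence $|\omega|=1+O(\epsilon)$ and $|y|\le2+O(\epsilon)$.

For complex $|y|\le7/2$ and small complex $\epsilon$, Rouch\'e's theorem shows that (\ref{omega}) has exactly two roots $\omega_1,\omega_2$ in $|\omega|<4$. Their symmetric functions are holomorphic in $(y,\epsilon)$. Let $D=-(\omega_1-\omega_2)^2$. For real parameters the roots are real or conjugate, so $|\Im\omega|=\frac12\sqrt{\max(D,0)}$.

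The left side of (\ref{omega}) is $1-y\omega+\omega^2+\kappa_3\epsilon\omega^3+O(\epsilon^2)$. Dividing by $1+\kappa_3\epsilon(\omega+y)$, we find
\[
\omega_1+\omega_2=y+\kappa_3\epsilon(1-y^2)+O(\epsilon^2),\qquad\omega_1\omega_2=1-\kappa_3\epsilon y+O(\epsilon^2).
\]
Therefore $D=(4-(y-\kappa_3\epsilon)^2)(1-2\kappa_3\epsilon y)+O(\epsilon^2)$. Let $y_\pm$ be the two simple zeros of $D$, and let $A$ be the square root near $1$ of $D/((y_+-y)(y-y_-))$.
\end{proof}

Next we choose coordinates in which $d_t(x)$ is a convolution kernel up to a summable error. Let $K(u):=\sqrt{1-u^2}$ on $[-1,1]$, and $K:=0$ elsewhere.

\begin{lemma}\label{lem52}
Let $\kappa_1=1$. There are increasing smooth changes of variable $s=\sqrt t+o(1)$ and $u=\sqrt x+o(1)$, and a positive function $c(x)$, such that for large $t$ and $x$,
\begin{equation}\label{normal}
d_t(x)=c(x)\,t^{p_\mu+1/2}\,K(u-s)\,(1+E(u,s)).
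\end{equation}
The function $E$ is smooth and vanishes for $|u-s|\ge2$. It is $O(s^{-2})$, and so is each of its derivatives.
\end{lemma}

\begin{proof}
Put $r=\sqrt t$ and $v=\sqrt{x+1-\kappa_3}$. The edges of $\mu_t$ are $r^2\pm2r+\kappa_3+O(r^{-1})$. In the variable $v$ they are
\[
v_\pm(r)=r\pm1+O(r^{-2}),
\]
and these functions are holomorphic for large $|r|$. For complex $r,v$ with $|r|$ large and $|v-r|<5/4$, we have $y=2(v-r)+O(r^{-1})$. Hence
\begin{align*}
\sqrt{(v_++v)(v_-+v)}\;A&=2r\Big(1+\Big(\frac12-2\kappa_3\Big)\frac{v-r}r+O(r^{-2})\Big)\\
&=2r\,(v/r)^{1/2-2\kappa_3}(1+O(r^{-2})).
\end{align*}
Since $2\kappa_3-3/2=2p_\mu+1$, Lemma \ref{lem51} gives
\begin{equation}\label{prenormal}
d_t(x)=\pi^{-1}v^{1/2-2\kappa_3}\,r^{2p_\mu+1}\sqrt{(v_+-v)(v-v_-)}\,(1+O(r^{-2})),
\end{equation}
with an error term that is holomorphic in $(v,r)$.

We straighten the edges with a Fatou coordinate. The map $h=v_-^{-1}\circ v_+$ satisfies $h(r)=r+2+O(r^{-2})$. So its iterates define a holomorphic function
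\[
\Phi(r):=\lim_{n\to\infty}(h^{\circ n}(r)-2n)=r+O(1/\Re r)
\]
on a right half-plane, and $\Phi\circ h=\Phi+2$. Put $\Theta=\Phi\circ v_+^{-1}+1$, $s=\Phi(r)$ and $u=\Theta(v)$. Then $\Theta(v_\pm(r))=s\pm1$ exactly. By Cauchy's estimate, $\Phi'$ and $\Theta'$ are $1+O(r^{-2})$ within any bounded distance of a large positive $r$. So
\[
(s+1-u)(u-s+1)=(v_+-v)(v-v_-)(1+O(r^{-2})),
\]
where the last factor is a product of two divided differences of $\Theta$, and is holomorphic.

Substitution in (\ref{prenormal}) gives (\ref{normal}), with $E$ holomorphic and $O(s^{-2})$ on a complex neighbourhood of fixed width of the real set $\{|u-s|\le1,\ s\text{ large}\}$. Cauchy's estimates bound its derivatives. Finally, multiply $E$ by a smooth cutoff in $u-s$ that equals $1$ on $[-1,1]$.
\end{proof}

The next lemma says that solutions of the resulting equation neither grow nor decay. It is in the spirit of Levinson's theorem for differential equations \cite{Le}. Fix $\chi\in C_c^\infty(-1,1)$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z$, sum to $1$.

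\begin{lemma}\label{lem53}
Let $q\in\{-1,0\}$. Let $f$ be a locally finite signed measure on a right half-line that is locally in $H^q$, and suppose
\begin{equation}\label{null}
\int K(u-s)(1+E(u,s))\,f(ds)=0\quad\text{for all large }u.
\end{equation}
Put $W_n=\sum_{|j-n|\le4}\|\chi_jf\|_q$. Then $W_n=O(1)$ as $n\to\infty$. If $\liminf W_n=0$, then $f$ vanishes on a right half-line.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the Banach spaces of distributions on $\R$ with the norms
\[
\|g\|_X=\sup_j\|\chi_jg\|_q,\qquad\|g\|_Y=\sum_j\|\chi_jg\|_{q+3/2}.
\]

\noindent\textit{Step 1: two inverses of $K$.} We have $\hat K(\xi)=\pi J_1(\xi)/\xi$, and we use the standard properties of $J_1$. On $\R$, $|\hat K(\xi)|\le C(1+|\xi|)^{-3/2}$. The zeros of $\hat K$ are real and simple, and form a uniformly separated set $\Lambda$ on which $|\hat K'(\xi)|\asymp|\xi|^{-3/2}$. Also, $|\hat K(\xi)|\asymp|\xi|^{-3/2}e^{|\Im\xi|}$ for $|\Im\xi|\ge1$, and on the lines $\Re\xi=\pm(l+3/4)\pi$ for large integers $l$. For $g\in C_c^\infty(\R)$, define
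\[
R_\pm g(u):=\frac1{2\pi}\int_{\Im\xi=\mp1}e^{iu\xi}\,\frac{\hat g(\xi)}{\hat K(\xi)}\,d\xi .
\]
Moving the lines away from the real axis shows that
\begin{equation}\label{causal}
\inf\operatorname{supp}R_+g\ge\inf\operatorname{supp}g+1,\qquad\sup\operatorname{supp}R_-g\le\sup\operatorname{supp}g-1 .
\end{equation}

Let $g$ be supported in $(-1,1)$. Plancherel's theorem gives $\|e^{\mp u}R_\pm g\|_q\le C\|g\|_{q+3/2}$, and the residue theorem gives
\[
R_+g-R_-g=i\sum_{\xi\in\Lambda}\frac{\hat g(\xi)}{\hat K'(\xi)}\,e^{iu\xi}.
\]
Hence, uniformly in $j$,
\[
\|\chi_j(R_+g-R_-g)\|_q^2\le C\sum_{\xi\in\Lambda}|\xi|^{2q+3}|\hat g(\xi)|^2\le C\|g\|_{q+3/2}^2 .
\]
Both inequalities follow from Schur's test, because $\Lambda$ is separated. The first uses the rapid decay of $|\hat\chi_j|=|\hat\chi|$. The second uses that $\hat g$ is its own convolution with a fixed Schwartz function.

By (\ref{causal}), $R_+g$ and $R_-g$ are supported in $[0,\infty)$ and $(-\infty,0]$, respectively. So $\|\chi_jR_\pm g\|_q\le C\|g\|_{q+3/2}$ for $j\ne0$. For $j=0$, this follows from the weighted bound. By translation and density, $R_\pm$ extend to bounded operators $Y\to X$ that satisfy (\ref{causal}). Moreover, $R_\pm(K*g)=g$ for compactly supported $g\in H^q$.\vskip5pt

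\noindent\textit{Step 2: the error term.} Multiply $E$ by a translate of a fixed smooth cutoff, so that it vanishes for $u\le n_0-1$ and is unchanged for $u\ge n_0$. Let
\[
\mathcal Eg(u):=\int K(u-s)E(u,s)\,g(ds).
\]
The function $\chi_j(u)E(u,s)$ is supported in a square of fixed size, and its derivatives are $O(j^{-2})$. So it is a superposition of characters $e^{i\xi_1u}e^{i\xi_2s}$, with a rapidly decreasing weight of size $O(j^{-2})$. Multiplication by a character has polynomially bounded norm on each Sobolev space, and convolution with $K$ maps $H^q$ to $H^{q+3/2}$. Since only the part of $g$ near $j$ matters, $\|\chi_j\mathcal Eg\|_{q+3/2}\le Cj^{-2}\|g\|_X$.

Thus $\mathcal E:X\to Y$ has norm $O(1/n_0)$. Choose $n_0$ so large that $R_\pm\mathcal E$ have norm at most $1/2$ on $X$, and that (\ref{null}) holds for $u\ge n_0$. The operator $\mathcal E$ enlarges supports by at most $1$. So by (\ref{causal}), $R_+\mathcal E$ does not extend supports to the left, and $R_-\mathcal E$ does not extend them to the right.\vskip5pt

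\noindent\textit{Step 3: comparison of windows.} Let $m\ge n_0$ be large, $n\ge m+4$, and $\tilde f=\sum_{j=m}^n\chi_jf$. By (\ref{null}),
\[
K*\tilde f+\mathcal E\tilde f=g_1+g_2,
\]
where $g_1$ is supported in $[m-2,m+1]$ and $g_2$ in $[n-1,n+2]$. The local bounds of Step 2 give $\|g_1\|_Y\le CW_m$ and $\|g_2\|_Y\le CW_n$. Applying $R_\pm$, we get
\[
\tilde f=\sum_{l=0}^\infty(-R_\pm\mathcal E)^lR_\pm(g_1+g_2).
\]
With the sign $+$, the contribution of $g_2$ is supported in $[n,\infty)$. With the sign $-$, that of $g_1$ is supported in $(-\infty,m]$. Therefore
\[
\|\chi_jf\|_q\le C\min(W_m,W_n),\qquad m<j<n,
\]
with $C$ independent of $j,m,n$. Both assertions follow on fixing $m$ and letting $n\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm41}}]
Suppose $\rho_1\circ\mu=\rho_2\circ\mu=\nu$, and put $\eta=\rho_1-\rho_2$. Fix a large $T$. The supports of $\mu_t$, $t\le T$, lie in a bounded set. Hence
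\begin{equation}\label{tail}
\int_{(T,\infty)}d_t(x)\,\eta(dt)=0\quad\text{for all large }x.
\end{equation}
We first show that $\eta$ has compact support.\vskip5pt

\noindent\textit{The case $\kappa_1=1$.} For $t>T$, $\mu_t$ is supported in $[t/2,2t]$. So (\ref{momcond}) gives $\int_T^\infty t^{p_\mu}|\eta|(dt)<\infty$. Let $f$ be the image under $t\mapsto s$ of the measure $t^{p_\mu+1/2}\eta(dt)$ on $(T,\infty)$. By (\ref{tail}) and Lemma \ref{lem52}, it satisfies (\ref{null}). The $H^{-1}$ norm of a measure is at most a constant times its total variation. So, with $q=-1$ and summing over large $n$,
\[
\sum_n\frac{W_n}n\le C\int_T^\infty t^{p_\mu}\,|\eta|(dt)<\infty .
\]
Hence $\liminf W_n=0$, and Lemma \ref{lem53} applies.\vskip5pt

\noindent\textit{The case $\kappa_1=0$.} Let $b=\sqrt t\,y_+$ be the right edge of $\mu_t$. Then $\epsilon$ is a holomorphic function of $1/b$ near $0$. By Lemma \ref{lem51}, for $v=x/b\in[0,1]$,
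\[
x\,d_t(x)=\frac2\pi\,v\sqrt{1-v^2}\,\sum_{l=0}^\infty b^{-l}E_l(v).
\]
Here $E_0=1$, and $E_l$ is holomorphic and bounded by $C^l$ on a fixed neighbourhood of $[0,1]$. Put $K_l(u)=e^u\sqrt{1-e^{2u}}\,E_l(e^u)$ for $u<0$, and $K_l(u)=0$ otherwise. Let $f$ now be the image of $\eta|_{(T,\infty)}$ under $t\mapsto s=\log b$. Then (\ref{tail}) says that $\sum_lK_l*(e^{-ls}f)$ vanishes on $(u_0,\infty)$ for all large $u_0$.

Each $K_l$ has a square root singularity at $0$ and decays exponentially with its derivatives. So $|\hat K_l(\xi)|\le C^{l+1}(1+|\xi|)^{-3/2}$ on $\R$. Further, the beta function
\[
\hat K_0(\xi)=\tfrac12B\big(\tfrac{1-i\xi}2,\tfrac32\big)
\]
has modulus comparable to $(1+|\xi|)^{-3/2}$ throughout $\Im\xi\ge0$. By the Paley--Wiener theorem, the Fourier multipliers $1/\hat K_0$ and $M_l:=\hat K_l/\hat K_0$ preserve the property of being supported in $(-\infty,u_0]$. Thus for $l\geq1$, $M_l$ acts with norm at most $C^l$ on the restriction space $H^{-1}(u_0,\infty)$, and in that space
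\[
f=-\sum_{l\ge1}M_l(e^{-ls}f).
\]
Multiplication by $e^{-ls}$ has norm at most $Cle^{-lu_0}$ there. For large $u_0$ the right side is a strict contraction of $f$. So $f=0$ on $(u_0,\infty)$.\vskip5pt

In both cases $\eta$ has compact support. By the moment--free cumulant formula, the $j$th moment of $\mu_t$ is a polynomial in $t$ of degree exactly $j$ if $\kappa_1=1$. If $\kappa_1=0$, the $2j$th moment has degree exactly $j$. As $\eta\circ\mu=0$, $\eta$ annihilates all polynomials, and so $\eta=0$.

Finally, assume \textbf{C1} and \textbf{C3}. By Proposition \ref{prop31}, $\{N_n/k_n\}$ is tight, and each limit point $\rho$ satisfies $\rho\circ\mu=\nu$. This proves \textbf{C2}.
\end{proof}

\section{Proof of Theorem \ref{thm42}}\label{sec6}
Here $\kappa_1=\kappa_2=1$. Under \textbf{C4}, the left edge of $\mu_t$ moves left before the drift carries it to the right. This lets us cancel the contribution of early times by that of later ones.

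\begin{lemma}\label{lem61}
Under \textbf{C4}, there are $t_0>0$ and a smooth real function $g\not\equiv0$ on $\R$, supported in $(t_0,\infty)$, such that (\ref{density}) holds for $t>t_0$ and
\[
\mathcal Tg(x):=\int d_t(x)g(t)\,dt=0\quad\text{for all }x\in\R.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the edges.} Since $\phi_\mu>1$ to the right of $\Delta$, the zero $w_*$ lies to its left. Put $t_*=1/I(w_*)$. As $I$ is lower semicontinuous, there is $t_0\in(0,t_*)$ with $t_0I>1$ on $\Delta$.

For $t>t_0$, the equation $tI(w)=1$ has exactly two real solutions $w_-(t)<w_+(t)$, one on each side of $\Delta$. The boundary of $\Omega_t$ consists of $(-\infty,w_-]$, $[w_+,\infty)$, and an arc in $\C^+$ joining $w_-$ to $w_+$. So (\ref{density}) holds, and $d_t$ is positive exactly between the points $x_\pm(t)=Z_t(w_\pm(t))$.

At a point $w\in\C^+$ of the arc, $Z_t'(w)=1-t\int(w-y)^{-2}\sigma(dy)\ne0$, because $tI(w)=1$ and $(w-y)^2$ is never positive. So $d_t(x)$ is real analytic in $(x,t)$ between the edges. At $w_\pm$ we have $Z_t'=0$ and $Z_t''\ne0$. Near an edge, the equation $Z_t(w)=x$ therefore has two roots near $w_\pm$. Their product and discriminant are analytic in $(x,t)$, and the discriminant has a simple zero at $x=x_\pm(t)$. It follows that
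\begin{equation}\label{onecut}
d_t(x)=\sqrt{(x_+(t)-x)(x-x_-(t))}\;B(x,t),
\end{equation}
with $B$ positive and smooth on $\{t>t_0,\ x_-(t)\le x\le x_+(t)\}$.

Since $Z_t'(w_\pm)=0$, we have $x_\pm'(t)=\phi_\mu(w_\pm(t))$. Hence $x_+'>1>x_-'$, and $x_+-x_-$ is increasing. The function $w_-$ decreases, $w_-(t_*)=w_*$, and $\phi_\mu$ decreases to the left of $\Delta$. So $x_-'<0$ on $(t_0,t_*)$ and $x_-'>0$ on $(t_*,\infty)$. By Lemma \ref{lem51}, $x_-(t)\to\infty$.

Let $\mathcal D=C_c^\infty((t_0,\infty)\setminus\{t_*\})$. For $g\in\mathcal D$, the function $\mathcal Tg$ is smooth. To see this, use a partition of unity in $(x,t)$, and near an edge take $|x-x_\pm(t)|$ as the variable of integration in (\ref{onecut}).\vskip5pt

\noindent\textit{Step 2: cancellation.} Let $3\delta=x_+(t_*)-x_-(t_*)$. Suppose $g\in\mathcal D$ and $\mathcal Tg=0$ on $(-\infty,c]$, where $c>x_-(t_*)$. We claim that there is $h\in\mathcal D$, supported in $\{t>t_*:x_-(t)\ge c\}$, such that $\mathcal T(g+h)=0$ on $(-\infty,c+\delta]$.

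Use $a=x_-(t)$ as the variable on $t>t_*$. By (\ref{onecut}), for $c\le x\le c+2\delta$ the equation $\mathcal Th=-\mathcal Tg$ reads
\begin{equation}\label{abel}
\int_c^x\sqrt{x-a}\;B_1(x,a)h(a)\,da=-\mathcal Tg(x),
\end{equation}
with $B_1$ smooth and positive. Convolution with $x^{-1/2}\mathbb I_{\{x>0\}}$, which is injective, turns the left side into $\int_c^x(x-a)B_2(x,a)h(a)\,da$, where
\[
B_2(x,a)=\int_0^1\sqrt{\frac{\theta}{1-\theta}}\;B_1(a+\theta(x-a),a)\,d\theta
\]
is smooth and positive. Differentiating twice gives an equivalent Volterra equation of the second kind with a smooth kernel. Its right side is smooth and vanishes to infinite order at $c$, and hence so does its solution. Extend the solution by zero to $a<c$, and multiply it by a smooth cutoff that is $1$ on $[c,c+\delta]$ and $0$ near $c+2\delta$. This proves the claim.

Now start from any non-zero real $g\in C_c^\infty(t_0,t_*)$. Then $\mathcal Tg=0$ on $(-\infty,c]$ for some $c>x_-(t_*)$. Apply the claim at $c,c+\delta,c+2\delta,\dots$. The corrections form a locally finite sum and vanish on $(t_0,t_*)$. For each $x$, only a bounded set of times contributes to $\mathcal T$. So the sum is the required function.
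\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm42}}]
Let $\eta(dt)=g(t)\,dt$, with $g$ from Lemma \ref{lem61}. For large $t$, the image $f$ of $t^{p_\mu+1/2}\eta(dt)$ under $t\mapsto s$ has a smooth density and satisfies (\ref{null}). By Lemma \ref{lem53} with $q=0$, $|f|([n,n+1])$ is bounded. Since $p_\mu>0$,
\[
|\eta|((T,\infty))\le C\sum_{n\ge\sqrt T-2}n^{-2p_\mu-1}=O(T^{-p_\mu}).
\]
So $\eta$ is a non-zero finite signed measure, and $\eta\circ\mu=0$ by Fubini's theorem. In particular, its total mass is zero. Let $\rho_1$ and $\rho_2$ be its positive and negative parts, divided by their common mass. Then $\rho_1\circ\mu=\rho_2\circ\mu$. The tail bound on $\nu$ follows because $\mu_t$ is supported in $[t/2,2t]$ for large $t$.

For the last assertion, take $k_n=n$ and $\lambda_n=\mu_{1/n}$. These laws have uniformly bounded supports. Let $N_n=\lceil n\min(U_n,n)\rceil$, where $U_n$ has law $\rho_1$ for odd $n$ and $\rho_2$ for even $n$. Then \textbf{C1} holds and \textbf{C2} fails. Proposition \ref{prop31}(i), applied to the odd and the even terms, gives \textbf{C3}.
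\end{proof}

\section{Proof of Theorem \ref{thm43}}\label{sec7}
Given two laws with the same mixture, we rescale (\ref{fourier}) around points where the difference of their transforms is nearly extremal. The choice of points is modelled on P\'olya peaks and on the Wiman--Valiron method (see \cite{Ha}). Write $\langle z\rangle=|1+z|$.

\begin{lemma}\label{lem71}
Let $U\not\equiv0$ be holomorphic on $\HH$, with $|U(z)|\le C\langle z\rangle^2(\Re z)^{-3}$, and let $M\ge3$. There are points $z_n\in\HH$ with $U(z_n)\neq0$ for which the functions
\[
U_n(\zeta):=\frac{U(z_n+\zeta/\ell_n)}{U(z_n)},\qquad\ell_n:=\frac M{\Re z_n},
\]
have the following properties. On $\Re\zeta\ge-1$, they are bounded by a polynomial in $|\zeta|$ that does not depend on $n$. They converge locally uniformly on $\Re\zeta>-M$ to a function $V_M$, and one of the following holds.\vskip3pt
\noindent (a) $|V_M(\zeta)|\le2(1+\Re\zeta/M)^{-M}$ for $\Re\zeta>-M$.\vskip3pt
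\noindent (b) $z_n\to\infty$ non-tangentially, and $V_M(\zeta)\to0$ as $\zeta\to+\infty$ along the real axis.
\end{lemma}

\begin{proof}
If $(\Re z)^M|U(z)|$ is bounded, let every $z_n$ be one fixed point at which it is at least half its supremum. Then (a) holds.

Otherwise, let $d$ be the infimum of the exponents $d'$ for which $(\Re z)^M|U(z)|\langle z\rangle^{-d'}$ is bounded. Then $0\le d\le M-1$. Choose $z_n$ at which
\[
(\Re z)^M|U(z)|\,\langle z\rangle^{-d}\min(\langle z\rangle,n^2/\langle z\rangle)^{1/2}
\]
is at least half its supremum. By the definition of $d$, the supremum is finite and tends to $\infty$ with $n$. On bounded sets the expression is bounded uniformly in $n$, so $z_n\to\infty$. For $z=z_n+\zeta/\ell_n$, we get
\begin{equation}\label{peak}
|U_n(\zeta)|\le2\Big(1+\frac{\Re\zeta}M\Big)^{-M}\max_\pm\Big(\frac{\langle z\rangle}{\langle z_n\rangle}\Big)^{d\pm1/2}.
\end{equation}
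Here $\langle z\rangle/\langle z_n\rangle\le1+|\zeta|/M$ and $\langle z_n\rangle/\langle z\rangle\le1+|\zeta|/(M+\Re\zeta)$. This gives the polynomial bound, and Montel's theorem gives convergence along a subsequence.

Passing to a further subsequence, either $\Re z_n/|z_n|\to0$, or $z_n\to\infty$ non-tangentially. In the first case $\langle z\rangle/\langle z_n\rangle\to1$, and (a) follows. In the second case (b) holds, since (\ref{peak}) gives $|U_n(\zeta)|\le2(1+\zeta/M)^{-1/2}$ for $\zeta>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm43}}]
Suppose two distinct fid laws have the same mixture. Let $\psi_0\ne\psi_1$ be their functions from Proposition \ref{prop32}, and put $\psi_\theta=(1-\theta)\psi_0+\theta\psi_1$. The mean $m$ of $\rho$ is finite and positive. So the laws are not both point masses, and $\psi_\theta$ maps $\HH$ into $\HH$ for $0<\theta<1$.

A holomorphic function on $\HH$ with non-negative real part is $O(\langle z\rangle^2/\Re z)$. Hence Lemma \ref{lem71} applies to $U(z)=(\psi_1(z)-\psi_0(z))/z^2$. Subtract the two formulas (\ref{fourier}), taking $c=\Re z_n$ and $\xi=\ell_nx$. We get, for all $x>0$,
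\[
\int_{i\R}e^{x\zeta}A_n(x,\zeta)U_n(\zeta)\,d\zeta=0,\qquad A_n(x,\zeta):=\int_0^1L'\big(\ell_nx\,\psi_\theta(z_n+\zeta/\ell_n)\big)\,d\theta .
\]
Let $\chi\in C_c^\infty(0,\infty)$, and let $c_n$ be a smooth function without zeros, to be chosen below. By Fubini's theorem,
\begin{equation}\label{tested}
\int_{i\R}Q_nU_n\,d\zeta=0,\qquad Q_n(\zeta):=\int\chi(x)e^{x\zeta}\,\frac{A_n(x,\zeta)}{c_n(x)}\,dx .
\end{equation}
Put $Q(\zeta)=\int\chi(x)e^{x\zeta}dx$.\vskip5pt

\noindent\textit{Case 1: (b) holds for some $M$.} Take $c_n=-m$. For fixed $\zeta\in i\R$, we have $\ell_n\psi_\theta(z_n+\zeta/\ell_n)\to0$, since $\psi_\theta(z)=o(z)$ non-tangentially. So $Q_n\to Q$ pointwise. By \textbf{C5} and $|L'|\le m$, each derivative $(x\partial_x)^jA_n$ is uniformly bounded. Integration by parts gives
\begin{equation}\label{decay}
|Q_n(\zeta)|+|Q(\zeta)|\le C_j(1+|\zeta|)^{-j},\qquad\zeta\in i\R,\ j\ge1.
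\end{equation}
Letting $n\to\infty$ in (\ref{tested}), we obtain $\int_{i\R}QV_M\,d\zeta=0$ for every $\chi$.

The function $V_M$ is holomorphic and polynomially bounded on $\Re\zeta\ge-1$. So it is the Laplace transform of a tempered distribution supported in $[0,\infty)$. We have just shown that this distribution vanishes on $(0,\infty)$. Hence $V_M$ is a polynomial, and by (b) it is zero. This contradicts $V_M(0)=1$.\vskip5pt

\noindent\textit{Case 2: (a) holds for every $M$.} Any limit point $V$ of $\{V_M\}$ is entire, with $|e^\zeta V(\zeta)|\le2$ and $V(0)=1$. By Liouville's theorem, $V_M(\zeta)\to e^{-\zeta}$ locally uniformly. In particular $V_M'(0)\to-1$. So for large $M$, and $n$ large depending on $M$,
\[
\Big|\frac{\psi_1'-\psi_0'}{\psi_1-\psi_0}(z_n)\Big|=\Big|\frac2{z_n}+\ell_nU_n'(0)\Big|\ge\frac M{2\Re z_n}.
\]
The Schwarz--Pick lemma gives $|\psi_j'(z)|\le\Re\psi_j(z)/\Re z$ for $j=0,1$. Therefore
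\begin{equation}\label{close}
|\psi_1(z_n)-\psi_0(z_n)|\le\frac4M\,\Re\psi_{1/2}(z_n).
\end{equation}

Equip $\HH$ with the hyperbolic metric $|dz|/\Re z$. For $\zeta\in i\R$, the distance from $z_n$ to $z_n+\zeta/\ell_n$ is at most $2\log(1+|\zeta|/M)$. By (\ref{close}) and the Schwarz--Pick lemma, the distance from $\psi_{1/2}(z_n)$ to $\psi_\theta(z_n+\zeta/\ell_n)$ is thus at most
\[
r_M(\zeta):=\frac4M+2\log\Big(1+\frac{|\zeta|}M\Big).
\]
Positive dilations are isometries, and $\log L'$ is Lipschitz in this metric by \textbf{C5}. Take $c_n(x)=L'(\ell_nx\,\psi_{1/2}(z_n))$. Then, using \textbf{C5} also for the derivatives,
\[
|A_n/c_n-1|\le e^{Cr_M(\zeta)}-1,\qquad|(x\partial_x)^j(A_n/c_n)|\le C_j\,e^{Cr_M(\zeta)},
\]
where the constants depend only on $\rho$ and $j$, and $C$ does not depend on $j$. So (\ref{decay}) holds with constants independent of $M$ and $n$, and $|Q_n-Q|\le\|\chi\|_{L^1}(e^{Cr_M}-1)$.

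Let $\epsilon_M(\zeta)$ be the infimum of all these bounds on $|Q_n-Q|$. It decreases rapidly in $\zeta$, uniformly in $M$, and tends to $0$ pointwise as $M\to\infty$. By (\ref{tested}), $|\int QU_n\,d\zeta|\le\int\epsilon_M|U_n|\,|d\zeta|$. Letting $n\to\infty$ and using (a), we get
\[
\Big|\int_{i\R}QV_M\,d\zeta\Big|\le2\int_{i\R}\epsilon_M\,|d\zeta| .
\]
Now let $M\to\infty$. This gives $0=\int_{i\R}Q(\zeta)e^{-\zeta}d\zeta=2\pi i\,\chi(1)$, which is false for a suitable $\chi$.\vskip5pt

Hence $\mu\mapsto\rho\circ\mu$ is injective. Under \textbf{C2} and \textbf{C3}, Proposition \ref{prop31} shows that $\{\lambda_n^{\boxplus k_n}\}$ is tight, and that each limit point is a fid solution of $\rho\circ\mu=\nu$. So \textbf{C1} holds. The reverse implication is Proposition \ref{prop31}(i).
\end{proof}

\section{Some examples}\label{sec8}
\begin{example}
We have $p_\mu=-5/4$ for every semi-circle law, and for every centered non-degenerate compactly supported fid law. For every free Poisson law, $p_\mu=-1/4$. For these limits, \textbf{C1} and \textbf{C3} imply \textbf{C2} with no moment condition.

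In particular, let $\{a_i\}$ be free and identically distributed, with mean $0$ and variance $1$. Then $(a_1+\dots+a_{N_n})/\sqrt{k_n}$ converges in law if and only if $N_n/k_n$ does. This gives a converse to \cite[Corollary 4.5]{BoV}.
\end{example}

\begin{example}\label{ex2}
Let $\sigma$ be Lebesgue measure on $[0,1]$ and $\kappa_1=\alpha$, so that $\kappa_j=1/(j-1)$ for $j\ge2$. Changing $\alpha$ only translates $\mu$. Here $p_\mu=\alpha/2-5/4$, and for $\alpha>0$, \textbf{C4} holds with $w_*=-1/(e^\alpha-1)$. So $\rho\mapsto\rho\circ\mu$ is injective on probability measures if and only if $\alpha\le5/2$. As $\alpha$ ranges over $(5/2,\infty)$, every positive number occurs as a sharp exponent in Theorem \ref{thm41}.
\end{example}

\begin{example}\label{ex3}
Let $\kappa_1=1$, and let $\sigma$ be the semi-circle law with mean $\beta$ and variance $c>\max(1,\beta^2/4)$. Solving $Z_t(w)=x$ shows that for $t>0$, $\mu_t$ has the free Meixner density
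\[
d_t(x)=\frac{t\sqrt{4(c+t)-(x-t-\beta)^2}}{2\pi\,[\,c(x-t)^2+\beta t(x-t)+t^2\,]}.
\]
The left edge $t+\beta-2\sqrt{c+t}$ has a positive derivative on $[0,\infty)$, and the denominator does not vanish along it.

Suppose $\eta\circ\mu=0$ and $t\,\eta(dt)\ne0$. Near the first point of its support, $t\,\eta(dt)$ solves a homogeneous equation of the form (\ref{abel}). The reduction to a Volterra equation shows that it vanishes there, a contradiction. So $\eta$ is a multiple of $\delta_0$, and hence is zero. Thus the index law is always determined, although $p_\mu=\beta-5/4$ can be arbitrarily large.
\end{example}

\begin{example}
Let $N_n$ be geometric with mean $k_n$, or a sum of a fixed number of independent such rvs. Then \textbf{C2} holds with a gamma limit. By Theorem \ref{thm43} and Corollary \ref{cor42}, for arbitrary $\lambda_n$, the convergence of $\mathcal S_{N_n}$, the convergence of $S_{N_n}$, and (\ref{BPcond}) are all equivalent. In the geometric case, the classical limits are the geometrically infinitely divisible laws of \cite{KMM}. Through the pair $(\gamma,\tau)$, they are in bijection with the laws $\int_0^\infty\mu_t\,e^{-t}dt$, $\mu$ fid, and corresponding laws attract the same arrays.
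\end{example}

\begin{thebibliography}{99}
\bibitem{BB} S.~T. Belinschi and H. Bercovici, Partially defined semigroups relative to multiplicative free convolution, \textit{Int. Math. Res. Not.} (2005), no.~2, 65--101.
\bibitem{BP} H. Bercovici and V. Pata, Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane), \textit{Ann. of Math.} 149 (1999), 1023--1060.
\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, \textit{Indiana Univ. Math. J.} 42 (1993), 733--773.
\bibitem{BV95} H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, \textit{Probab. Theory Related Fields} 103 (1995), 215--222.
\bibitem{BoV} A. Bose and P. Vishwakarma, Convergence of random sums in non-commutative probability, arXiv:2607.08242 (2026).
\bibitem{CG08} G.~P. Chistyakov and F. G\"otze, Limit theorems in free probability theory. I, \textit{Ann. Probab.} 36 (2008), 54--90.
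\bibitem{CG13} G.~P. Chistyakov and F. G\"otze, Asymptotic expansions in the CLT in free probability, \textit{Probab. Theory Related Fields} 157 (2013), 107--156.
\bibitem{GF} B.~V. Gnedenko and H. Fahim, On a transfer theorem, \textit{Dokl. Akad. Nauk SSSR} 187 (1969), 15--17.
\bibitem{GK} B.~V. Gnedenko and V.~Yu. Korolev, \textit{Random Summation: Limit Theorems and Applications}, CRC Press, 1996.
\bibitem{Ha} W.~K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, \textit{Canad. Math. Bull.} 17 (1974), 317--358.
\bibitem{Hu} H.-W. Huang, Supports, regularity, and $\boxplus$-infinite divisibility for measures of the form $(\mu^{\boxplus p})^{\uplus q}$, arXiv:1209.5787 (2012).
\bibitem{KMM} L.~B. Klebanov, G.~M. Maniya and I.~A. Melamed, A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables, \textit{Theory Probab. Appl.} 29 (1985), 791--794.
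\bibitem{Le} N. Levinson, The asymptotic nature of solutions of linear systems of differential equations, \textit{Duke Math. J.} 15 (1948), 111--126.
\bibitem{NS} A. Nica and R. Speicher, \textit{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{Rob} H. Robbins, The asymptotic distribution of the sum of a random number of random variables, \textit{Bull. Amer. Math. Soc.} 54 (1948), 1151--1161.
\bibitem{Sz} D. Sz\'asz, On the limiting distribution classes for sums of a random number of independent identically distributed random variables, \textit{Teor. Veroyatnost. i Primenen.} 17 (1972), 424--438.
\bibitem{SF} D. Sz\'asz and B. Freyer, On the sums of a random number of random variables (in Russian), \textit{Litovsk. Mat. Sb.} 11 (1971), 181--187.
\bibitem{Za} L. Zalcman, Analyticity and the Pompeiu problem, \textit{Arch. Rational Mech. Anal.} 47 (1972), 237--254.
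\end{thebibliography}

\end{document}
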